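# Balanced Training-Data Production Under Competition: A Threshold at the Learning Rate 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaintreau, Maio and Ziani showed that the cost of producing balanced training data can become a vanishing fraction of welfare as a monopolistic data market grows. We ask whether balanced production survives when a competitor is free to ignore it. An unconstrained rival commits to prices. An ethical marketplace then responds with any mechanism that covers its data costs and leaves buyers free to shop elsewhere. Each of $N$ buyers has one prediction task and an independent private type. Buyers may care about a common fairness outcome, but each is selfish with probability bounded away from zero.

Suppose that error falls as $n^{-\beta}$ with $n$ samples, and that the fairness standard rules out the profit-maximizing demographics. If $\beta<1$, the rival can profitably hold the ethical marketplace to a share $O(N^{-(1-\beta)/(2+2\beta)})$ of the buyers, whatever mechanism it uses. When a constant fraction of buyers value the existence of a balanced dataset, this rate is tight. In that case, if $\beta>1$, the ethical marketplace can take almost the whole market from any rival that must avoid losses. For exact balance, we also prove finite-market bounds for arbitrary continuous monotone learning curves.

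## 1 Introduction

Training data often under-represents some groups of people. A few firms now try to correct this for profit, by selling data that meets an ethical standard. Chaintreau, Maio and Ziani [6] asked whether online data markets can address such problems both efficiently and sustainably. They studied a marketplace that accepts only demographically balanced datasets. The requirement can prevent a small market from forming, but in a large market its cost is a vanishing fraction of each participant's utility.

This speaks to efficiency. However, their marketplace has no competitor, and it pays for balance out of monopoly revenue. They mention the danger of less scrupulous rivals but do not model it. The other half of their question therefore remains: *Can balanced production survive when a competitor is free to ignore it?*

There are reasons for optimism. The extra cost per buyer tends to zero, and many buyers care about fairness. The marketplace can also use crowdfunding, perks for donors, lotteries and price discrimination. Finally, a rival has its own data to pay for, so it may be unable to undercut every such scheme and stay in business.

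We show that the answer depends on the speed of learning. When error falls as $n^{-\beta}$, the absolute cost of fairness is of order $N^{1/(1+\beta)}$. A rival can neutralize the ethical marketplace's commercial revenue by giving away a slightly degraded model and charging for its best one. What remains is the buyers' concern for fairness, which free riding limits to order $\sqrt N$. These two quantities cross at $\beta=1$. The data exponents reported for language-model loss, about $0.1$ in [17] and $0.3$ in [14], lie well below this threshold.

**Summary of contributions.** Throughout, each buyer has one task and an independent private type, and is selfish with probability bounded below. The rival commits first. The ethical marketplace must cover its data costs and cannot impose exclusivity.

- We determine the order of the market share that an ethical marketplace can sustain, over all mechanisms, for power-law learning curves with linear transfer between groups (Theorem 6.2). The result covers every binding system of positive group quotas, including exact balance. Suppose there is no outside support and a constant fraction of buyers value the existence of a balanced dataset. Then the share vanishes polynomially if $\beta<1$, stays bounded away from zero if $\beta=1$, and tends to one if $\beta>1$.
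- For exact balance, we give a finite-market bound for arbitrary continuous monotone learning curves, which may differ between buyers (Theorem 5.1). The rival secures the cost of fairness as profit, up to explicit error terms, while limiting the ethical marketplace's spending on data.
- We show that exclusion is also the equilibrium outcome between profit maximizers, when balance is exact and binding, values-of-accuracy are public, $\beta<1$, and there is no outside support (Theorem 5.3). The rival's profit is then asymptotically equal to the cost of fairness.

**Paper organization.** Section 2 reviews related work and Section 3 gives the model. Section 4 bounds what any mechanism can earn against a free tier. Sections 5 and 6 prove the two sides of the threshold, and Section 7 discusses limitations. Proofs are in Appendix A.

## 2 Related Literature

We build on [6], which in turn builds on the marketplace of Agarwal, Dahleh and Sarkar [1]. Elzayn and Fish [9] show, under specific demand models, that competition between data-driven firms need not reduce error inequality. Jagadeesan, Jordan and Steinhardt [15] study how much data an entrant needs when it faces a weaker safety constraint than the incumbent. We instead optimize over all mechanisms available to the constrained firm.

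The $\sqrt N$ limit on voluntary funding is not ours. It goes back to Mailath and Postlewaite [18], Al-Najjar and Smorodinsky [2] and Hellwig [13]. The closest result is due to Xi and Xie [20], who show that $\sqrt N$ is the critical growth rate for the cost of a non-excludable public good. Their theorem does not apply to a data marketplace, which sells an excludable product and, as a monopolist, raises revenue of order $N$. Our main task is to show that a rival can remove this revenue while remaining profitable against every response.

Shleifer [19] argues that competition erodes ethical conduct. Besley and Ghatak [5] show, in a competitive model, that corporate social responsibility delivers the same provision as voluntary contributions. Our notion of survival is in the tradition of sustainable prices [4, 10]. Here buyers have private information, and the ethical firm may redesign its whole mechanism after seeing the rival's offer.

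The rival's strategy combines damaged goods [8] with fighting brands [16]. Free samples appear in [3] in a different role, as signals of quality. Our proofs use the discounting argument credited to Nisan (see [7]) and a supporting-price argument of Lindahl type [11]. To our knowledge, the construction of the free tier, the bound on all responses to it, and the resulting threshold are new.

## 3 Competitive Data Market Model

### 3.1 Datasets and the fairness standard

A dataset is a vector $x\in\mathbb R_+^G$ of sample counts, one for each group in a finite set $G$. Its size is $\|x\|=\sum_g x_g$. Its cost is $c(x)=\kappa^Tx$, where every $\kappa_g>0$.

**Definition 3.1 (Fairness standard).** Fix $\gamma_g>0$ with $\sum_g\gamma_g\le1$. The admissible datasets are
$$\mathcal K=\{y\in\mathbb R_+^G: y_g\ge\gamma_g\|y\|\text{ for all }g\}.$$
If $\sum_g\gamma_g=1$, then $\mathcal K=\{n\gamma:n\ge0\}$. This is the criterion of [6], and we call it *exact balance*.

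We treat a marketplace and its sellers as one unit that obtains data at cost. The standard applies only to the aggregate dataset, so sellers may specialize. Our upper bounds hold for any division of revenue under which no participant on the supply side expects a loss.

### 3.2 Data demand and the buyers

Buyer $i\in[N]$ has a public learning curve $\mathcal G_i:\mathbb R_+^G\to[0,1]$. It is continuous and nondecreasing, with $\mathcal G_i(0)=0$ and supremum $Z_i$. The buyer has a private value-of-accuracy $\mu_i\in(0,1]$. Its *potential economic value* is
$$\rho_i=\max_p\,p\Pr(\mu_i\ge p),$$
attained at a price $p_i\le1$. Write $R(x)=\sum_i\rho_i\mathcal G_i(x)$ and $\bar R=\sum_i\rho_iZ_i$.

**Definition 3.2 (Cost of fairness).** Let
$$\Pi=\max_x\,[R(x)-c(x)],\qquad \Pi^f=\max_{y\in\mathcal K}\,[R(y)-c(y)].$$
The *cost of fairness* is $\Delta=\Pi-\Pi^f$. The *shortfall* is $L=\bar R-\Pi^f\ge\Delta$.

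Buyers may also have ethical preferences. There is a common *fairness index* $Y$, which may be any real-valued function of the play. Examples are the size of the balanced dataset, the accuracy of the worst-served group, and the ethical marketplace's market share. Buyer $i$ receives $\varphi_i(Y)$, where $\varphi_i:\mathbb R\to[0,\theta]$ is nondecreasing. It also receives a *warm glow* $\omega_i\ge0$ if it uses the ethical marketplace's predictions. It is *selfish* if $\varphi_i=0$ and $\omega_i=0$.

**Assumption 3.3 (Types).** The types $\tau_i=(\mu_i,\varphi_i,\omega_i)$ are private, independent and finitely supported. Conditional on any value of $\mu_i$, buyer $i$ is selfish with probability at least $q>0$.

### 3.3 Market mechanics

1. The rival commits to an *offer*. This consists of a dataset $x$ and, for each buyer $i$, a finite menu of accuracies in $[0,\mathcal G_i(x)]$ at nonnegative prices. Each menu includes zero accuracy at price zero.
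2. The ethical marketplace sees the offer and runs an arbitrary, possibly randomized, mechanism. The mechanism determines a dataset $y\in\mathcal K$, accuracies $a_i\in[0,\mathcal G_i(y)]$ and integrable payments $t_i\in\mathbb R$. Any buyer may abstain, which gives $a_i=t_i=0$.
3. Each buyer learns $a_i$. It then uses either these predictions or one option from the rival's menu. The payment $t_i$ does not depend on this choice.

A buyer's *commercial payoff* is $\mu_i$ times the accuracy it uses, minus its payments. Its total payoff adds the ethical terms.

### 3.4 Market outcomes

A *response* is a mechanism together with a Bayes–Nash equilibrium of steps 2 and 3. The marketplace may have a grant $B_0\ge0$. A response is *solvent* if
$$\mathbb E\sum_i t_i+B_0\ge\mathbb E\,c(y).$$
Its *share* is the expected fraction of buyers who use the ethical predictions. We call $B=B_0+\sum_i\mathbb E\,\omega_i$ the *outside support*.

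**Definition 3.4 (Sustainable share).** An offer is *safe* if the rival's expected profit is nonnegative under every solvent response. The *sustainable share* is
$$\sigma_N=\inf_{\text{safe offers}}\ \sup_{\text{solvent responses}}\ \text{share}.$$

The empty offer is safe. Note that the ethical marketplace moves last, selects the equilibrium, and need only break even.

### 3.5 Market growth

**Definition 3.5 (Power-law market).** Fix $G,\kappa,\gamma,q,\theta$, an exponent $\beta>0$, and $k$ tasks. Task $j$ has the learning curve
$$\mathcal G_j(x)=\big(Z_j-(w_j^Tx)^{-\beta}\big)_+,\qquad Z_j\in(0,1],\quad w_j\in\mathbb R_+^G\setminus\{0\}.$$
It also has a fixed distribution of values, with potential economic value $\rho^{(j)}$. Of the $N$ buyers, $N_j$ have task $j$, and $N_j\rho^{(j)}/N\to r_j\ge0$. Put $A=\{j:r_j>0\}$ and
$$\ell=N^{1/(1+\beta)},\qquad \Lambda(z)=\sum_{j\in A}r_j(w_j^Tz)^{-\beta}+c(z).$$
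The standard is *binding* if no minimizer of $\Lambda$ over $\mathbb R_+^G$ lies in $\mathcal K$.

The weights $w_j$ describe transfer between groups. The curves of [6] are the case of one task per group, with $w_g$ equal to $\alpha^{-1/\beta}$ times the $g$-th unit vector. The minimizer is then $\xi_g=(\alpha\beta r_g/\kappa_g)^{1/(1+\beta)}$, which matches their baseline production formula. In that case a standard is binding exactly when the limiting baseline demographics violate it.

**Fact 3.6.** In a power-law market, $(\bar R-\Pi)/\ell\to\min\Lambda$ and $L/\ell\to\min_{\mathcal K}\Lambda$. If the standard is binding, both $\Delta$ and $L$ are $\Theta(\ell)$.

The proof is in Appendix A.1. Since $\Pi=\Theta(N)$, the relative cost of fairness vanishes for every $\beta$, as in [6].

## 4 Equilibrium revenue against a free tier

We first bound how much the buyers can influence an outcome. For a real random variable $X$, define
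$$D_i^X(\tau)=\sup_z\big|\Pr(X>z\mid\tau_i=\tau)-\Pr(X>z)\big|.$$

**Lemma 4.1 (Influence).** For every $X$ and every $I\subseteq[N]$, we have $\sum_{i\in I}\mathbb E\,D_i^X(\tau_i)\le4\sqrt{|I|}$.

The proof is in Appendix A.2. This is a version of the pivotality bound of [2] that is uniform over thresholds.

In a given response, define the *sacrifice* $s_i(\tau)$ as the best expected commercial payoff available to type $\tau$, minus the one it obtains in equilibrium.

**Lemma 4.2 (Total sacrifice).** In every response,
$$\sum_i\mathbb E\,s_i(\tau_i)\le\sum_i\mathbb E\,\omega_i+8\theta\sqrt N/q.$$

The proof is in Appendix A.3.

Next we bound commercial revenue. Fix one buyer and drop its index. Suppose the rival's menu includes accuracy $f$ for free. Let $u(\mu)$ be the maximum of $a-P/\mu$ over the options $(a,P)$ in the menu. Then $u$ is nondecreasing and $f\le u\le Z$.

A *contract* is a pair $(Q,t)$, where $Q:[f,Z]\to[0,1]$ is nonincreasing and $t$ is a payment. Here $Q(z)$ is the probability of receiving accuracy above $z$. Because the buyer can fall back on the rival, the contract is worth $v_\mu(Q)-t$, where
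$$v_\mu(Q)=\mu\int_{u(\mu)}^ZQ(z)\,dz.$$

**Lemma 4.3 (Screening).** Suppose each value $\mu$ selects a best contract from a finite set that includes $(0,0)$. If every contract in the set has $Q\le\bar Q$, then the expected payment is at most $\rho\int_f^Z\bar Q(z)\,dz$.

The proof is in Appendix A.4. The rival's paid options lower the buyer's willingness to pay, and lower valuations can sometimes raise optimal revenue [12]. Lemma 4.3 shows that they cannot raise it above the monopoly revenue from the accuracy in excess of $f$.

**Definition 4.4 (Barrier).** Let $0<\delta<1$ and $0\le f_i\le\mathcal G_i(x)$. The pair $(x,f)$ is a *$\delta$-barrier* if
$$\sum_i\rho_i\big(\mathcal G_i(y)-f_i\big)_+\le(1-\delta)c(y)\qquad\text{for all }y\in\mathcal K.$$
Its *two-tier offer* gives buyer $i$ accuracy $f_i$ for free, and accuracy $\mathcal G_i(x)$ at price $(1-\delta)p_i(\mathcal G_i(x)-f_i)$. We write
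$$V=\sum_i\rho_i(\mathcal G_i(x)-f_i),\qquad h=\max_i(Z_i-f_i).$$

**Proposition 4.5.** Suppose the buyers split into $k$ classes such that, on $\mathcal K$, the curves in each class are nondecreasing functions of one real statistic of $y$. Let $(x,f)$ be a $\delta$-barrier, and put
$$S=B+8\theta\sqrt N/q+4h\sqrt{kN}.$$
Every solvent response to the two-tier offer satisfies the following.

1. $\mathbb E\,c(y)\le4S/\delta^2$.
2. The rival's expected profit is at least $(1-\delta)V-c(x)-5S/\delta^3$.
3. Let $b,e>0$. Suppose $\mu_i(f_i-\mathcal G_i(y))\ge e$ for every buyer, every possible value, and every $y\in\mathcal K$ with $c(y)\le b$. Then the share is at most $4S/(\delta^2b)+S/(Ne)$.

The proof is in Appendix A.5. Exact balance allows $k=1$, with statistic $\|y\|$. In a power-law market the classes are the tasks.

## 5 A rival can exclude balanced production in established markets

It remains to find a barrier that pays for the rival's data. Under exact balance, we construct one without any concavity or restriction on transfer.

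**Theorem 5.1 (Arbitrary learning curves).** Assume exact balance, and put $S_0=B+(8\theta/q+4)\sqrt N$. For every $\delta\in(0,1/2]$ there is an offer under which every solvent response satisfies
$$\mathbb E\,c(y)\le\frac{4S_0}{\delta^2},\qquad \text{rival's expected profit}\ \ge\ \Delta-5\delta L-\frac{5S_0}{\delta^3}.$$

The proof is in Appendix A.6. Consider any sequence of markets with $L=O(\Delta)$ and $S_0=o(\Delta)$. Letting $\delta$ tend to zero slowly, the rival earns at least $(1-o(1))\Delta$, while the ethical marketplace spends $o(\Delta)$ on data.

For power laws we can also treat quotas and bound the share.

**Theorem 5.2 (Exclusion).** Consider a power-law market with a binding standard, and put
$$\varepsilon_N=\frac{B+\theta\sqrt N}{\ell}+\frac1{\sqrt N}.$$
There are constants $c_1,C>0$, independent of $\theta$ and $B$, such that for all large $N$ some offer has the following property. Every solvent response has share at most $C\varepsilon_N$ and leaves the rival an expected profit of at least $(c_1-C\varepsilon_N)\ell$. Consequently $\sigma_N=O(\varepsilon_N)$.

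The proof is in Appendix A.7. Relaxing exact balance to quotas therefore does not help, as long as the quotas bind. If buyers are all selfish and there is no grant, the share vanishes for every $\beta$.

Theorem 5.2 says that the rival can exclude the ethical marketplace. With public values, we show that it also chooses to.

**Theorem 5.3 (Equilibrium).** Consider a power-law market with exact balance and a binding standard. Suppose that $\beta<1$, $B=0$, $Y=\|y\|$, and each $\mu_i$ is deterministic. Let the ethical marketplace answer every offer with a solvent response that maximizes its expected profit up to a uniform $o(\ell)$. Let the rival, anticipating this, maximize its own expected profit up to $o(\ell)$. Then the rival earns $(1+o(1))\Delta$, and the ethical share tends to zero.

The proof is in Appendix A.8. The quantity that is a negligible fraction of welfare under monopoly is, asymptotically, the rival's entire profit under competition.

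## 6 Fast learning lets ethical demand sustain balance

For a converse, some buyers must care about the outcome.

**Assumption 6.1 (Concern).** The index is $Y=\|y\|$ and there is no warm glow. There are constants $n_0,\theta_0>0$ such that each buyer satisfies $\varphi_i(n_0)-\varphi_i(0)\ge\theta_0$ with probability at least $q$. Every possible value of $\mu_i$ has probability at least $q$.

**Theorem 6.1 (Survival).** Fix $G,\kappa,\gamma,q,n_0,\theta_0$, and let Assumption 6.1 hold. For arbitrary learning curves as in Section 3.2,
$$\sigma_N=\Omega\big(\min\{1,\sqrt N/(L+1)\}\big).$$
If $L=o(\sqrt N)$, then $\sigma_N\to1$. Moreover, there is a constant $C$ such that a grant $B_0\ge C(L+1)$ gives $\sigma_N=1$.

The proof is in Appendix A.9. It first shows that a safe rival can spend only $O(L)$ on data. The marketplace then crowdfunds a balanced dataset that contains at least as many samples of every group, and gives the predictions away.

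Fact 3.6 and Theorems 5.2 and 6.1 together give our main result.

**Theorem 6.2 (Threshold).** Consider a power-law market with a binding standard, under Assumptions 3.3 and 6.1, with no grant.

- If $\beta<1$, then $\sigma_N=\Theta\big(N^{-(1-\beta)/(2+2\beta)}\big)$.
- If $\beta=1$, then $\liminf\sigma_N>0$, and $\limsup\sigma_N<1$ when $\theta$ is small enough.
- If $\beta>1$, then $\sigma_N\to1$.

The critical rate $1/n$ is the usual rate of excess risk in regular parametric estimation. When learning is slower than this, market growth drives both the relative cost of fairness and the sustainable share to zero.

## 7 Limitations and Discussion

The results depend on several features of the model.

- The ethical marketplace must recover its data costs after the rival commits. Data that it has already paid for acts like a grant, and a large enough head start can reverse the conclusion.
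- Free riding is essential. If a constant fraction of buyers receive a fixed private benefit from ethical sourcing, then $B=\Theta(N)$ and our upper bounds say nothing. The proofs also use independence and the presence of selfish types.
- Each buyer has one private value-of-accuracy. Theorem 5.1 allows a publicly weighted combination of tasks bought from one provider. We do not cover private vectors of values, as in the general model of [6], or exclusive contracts.
- With private values we prove that exclusion is profitable for the rival. We do not prove that it is the rival's most profitable strategy.

Within these limits, efficiency and sustainability come apart. When $\beta<1$, a standard imposed on every marketplace costs a vanishing fraction of monopoly profit. The same standard, adopted voluntarily, can be held to a vanishing share of the market. Under Assumption 6.1, the grant needed to close this gap is of order $N^{1/(1+\beta)}$, which is itself a vanishing amount per buyer.

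## A Proofs

### A.1 Proof of Fact 3.6

Since $N/\ell=\ell^\beta$,
$$\frac{\bar R-R(\ell z)+c(\ell z)}{\ell}=\Lambda_N(z):=\sum_j\frac{N_j\rho^{(j)}}N\min\{Z_j\ell^\beta,(w_j^Tz)^{-\beta}\}+c(z).$$
We have $\Lambda_N\ge c$, so the minimizers of $\Lambda_N$ stay bounded. If $z_N\to z$, then $\liminf\Lambda_N(z_N)\ge\Lambda(z)$. If $z$ is strictly positive, then $\Lambda_N(z)\to\Lambda(z)$.

A minimizer $\xi$ of $\Lambda$ is approximated by the strictly positive vectors $\xi+\epsilon\mathbf 1$, and every nonzero point of $\mathcal K$ is strictly positive. This gives both limits. The function $\Lambda$ is lower semicontinuous and coercive, so it attains its minimum on $\mathcal K$. For a binding standard that minimum exceeds $\min\Lambda$. ∎

### A.2 Proof of Lemma 4.1

Choose any thresholds $z_i(\tau)$ and signs $\chi_i(\tau)\in\{\pm1\}$. Put $g_i(\tau,v)=\chi_i(\tau)\mathbf 1[v>z_i(\tau)]$ and $\bar g_i(v)=\mathbb E\,g_i(\tau_i,v)$. Then
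$$\mathbb E[g_i(\tau_i,X)-\bar g_i(X)]=\sum_\tau\Pr(\tau_i=\tau)\,\chi_i(\tau)\big(\Pr(X>z_i(\tau)\mid\tau_i=\tau)-\Pr(X>z_i(\tau))\big).$$
The supremum of the right side over the choices is $\mathbb E\,D_i^X(\tau_i)$.

By independence and symmetrization, with independent uniform signs $\epsilon_i$, the sum of the left sides over $I$ is at most
$$\mathbb E\sup_v\Big|\sum_{i\in I}\big(g_i(\tau_i,v)-\bar g_i(v)\big)\Big|\le2\,\mathbb E\sup_v\Big|\sum_{i\in I}\epsilon_ig_i(\tau_i,v)\Big|.$$
Condition on the types and order the buyers by $z_i(\tau_i)$. The last sums are then partial sums of a simple random walk with $|I|$ steps. By Doob's $L^2$ inequality, their expected maximum absolute value is at most $2\sqrt{|I|}$. ∎

### A.3 Proof of Lemma 4.2

Let $\tau=(\mu,\varphi,\omega)$, and let $\tau^0=(\mu,0,0)$ be the selfish type with the same value. In equilibrium, $\tau^0$ obtains the best available commercial payoff.

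Type $\tau$ can copy the whole strategy of $\tau^0$. By independence, the play then has its law conditional on $\tau_i=\tau^0$. This deviation is not profitable, so
$$s_i(\tau)\le\omega+\mathbb E[\varphi(Y)\mid\tau_i=\tau]-\mathbb E[\varphi(Y)\mid\tau_i=\tau^0]\le\omega+\theta\big(D_i^Y(\tau)+D_i^Y(\tau^0)\big).$$
The last step uses $\varphi(Y)=\int_0^\theta\mathbf 1[\varphi(Y)>v]\,dv$ and the fact that each set $\{\varphi>v\}$ is a half-line.

Assumption 3.3 gives $\mathbb E\,D_i^Y(\tau_i^0)\le\mathbb E\,D_i^Y(\tau_i)/q$. Now sum over $i$, apply Lemma 4.1, and use $1+1/q\le2/q$. ∎

### A.4 Proof of Lemma 4.3

Call a value a *record* if its payment is positive and exceeds the payment of every smaller value. If there is no record, no payment is positive and we are done.

Otherwise, list the records as $\nu_1>\dots>\nu_m$, with selected contracts $(Q_l,t_l)$. Then $t_1>\dots>t_m>t_{m+1}:=0$. Every value $\mu$ pays at most $\sum_l(t_l-t_{l+1})\mathbf 1[\mu\ge\nu_l]$. Since $\Pr(\mu\ge\nu_l)\le\rho/\nu_l$, the expected payment is at most
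$$\rho\sum_{l=1}^m\frac{t_l-t_{l+1}}{\nu_l}=\rho\sum_{l=1}^m\Big(\frac1{\nu_l}-\frac1{\nu_{l-1}}\Big)t_l,\qquad\text{where }\frac1{\nu_0}:=0.\tag{1}$$

Put $u_l=u(\nu_l)$ and $u_0=Z$, so that $u_0\ge u_1\ge\dots\ge u_m\ge f$. Define
$$J_l=\int_{u_l}^ZQ_l-\frac{t_l}{\nu_l},\qquad J_0=0.$$
We have $J_l\ge0$ because $(0,0)$ is available. For $l\ge2$, value $\nu_{l-1}$ weakly prefers its own contract to $(Q_l,t_l)$. Hence
$$J_{l-1}\ge\int_{u_{l-1}}^ZQ_l-\frac{t_l}{\nu_{l-1}}=J_l+\Big(\frac1{\nu_l}-\frac1{\nu_{l-1}}\Big)t_l-\int_{u_l}^{u_{l-1}}Q_l.$$
For $l=1$ the same relation holds with equality.

Sum over $l$ and use $Q_l\le\bar Q$. The last sum in (1) is then at most $\int_{u_m}^Z\bar Q-J_m\le\int_f^Z\bar Q$. ∎

### A.5 Proof of Proposition 4.5

Put $T_i=\mathcal G_i(y)$ and $D_i=D_i^{T_i}$. Each event $\{T_i>z\}$ is a half-line event for the statistic of buyer $i$'s class. Lemma 4.1 and Cauchy–Schwarz therefore give $\sum_i\mathbb E\,D_i\le4\sqrt{kN}$. With Lemma 4.2,
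$$\sum_i\mathbb E[s_i+hD_i]\le S-B_0.\tag{2}$$

*Part 1.* Fix a buyer and drop its index. For $z\in[f,Z]$, define
$$Q_\tau(z)=\Pr(a>z\mid\tau),\qquad t_\tau=\mathbb E[t\mid\tau],\qquad \bar Q(z)=\Pr(T>z).$$
Suppose a buyer with value $\mu$ copies type $\tau'$ in step 2 and then chooses optimally in step 3. Its commercial payoff is $\mu u(\mu)+v_\mu(Q_{\tau'})-t_{\tau'}$. By abstaining it gets $\mu u(\mu)$. Thus, for each type $\tau$, the contract $(Q_\tau,t_\tau)$ is within $s(\tau)$ of the best among all these contracts and $(0,0)$.

Replace each $Q_\tau$ by $Q'_\tau=\min\{Q_\tau,\bar Q\}$. Since $a\le T$, we have $Q_\tau\le\bar Q+D(\tau)$. So the worth of $\tau$'s own contract falls by at most $hD(\tau)$, and no contract improves. The contract $(Q'_\tau,t_\tau)$ is therefore within $\epsilon_\tau=s(\tau)+hD(\tau)$ of the best for type $\tau$.

Now multiply every payment by $1-\eta$, where $\eta=\delta/2$. Let value $\mu$ select a best discounted contract $(Q^*,(1-\eta)t^*)$. For any type $\tau$ with this value,
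$$v_\mu(Q^*)-(1-\eta)t^*\ge v_\mu(Q'_\tau)-(1-\eta)t_\tau,$$
$$v_\mu(Q'_\tau)-t_\tau\ge v_\mu(Q^*)-t^*-\epsilon_\tau.$$
Adding these gives $t_\tau\le t^*+\epsilon_\tau/\eta$. Lemma 4.3 applies to the discounted contracts, and $\int_f^Z\bar Q=\mathbb E(T-f)_+$. Hence
$$\mathbb E\,t_i\le\frac{\rho_i\,\mathbb E(T_i-f_i)_+}{1-\eta}+\frac{\mathbb E[s_i+hD_i]}{\eta}.$$

In particular, $\mathbb E\,c(y)$ is finite by solvency. Sum over $i$, and use the barrier inequality, (2), and $1-\delta\le(1-\eta)^2$. This gives
$$\mathbb E\,c(y)-B_0\le(1-\eta)\,\mathbb E\,c(y)+(S-B_0)/\eta.$$
Therefore $\mathbb E\,c(y)\le S/\eta^2=4S/\delta^2$.

*Part 2.* Let $\lambda_i\ge0$ be the commercial payoff that buyer $i$ forgoes in step 3, relative to its best choice there. The buyer could keep its step 2 strategy and optimize in step 3, so $\mathbb E\lambda_i\le\mathbb E\,s_i$.

Put $d_i=\mathcal G_i(x)-f_i$. Let $E_i$ be the event that $\mu_i\ge p_i$ and the buyer does not purchase the paid tier. We claim that on $E_i$,
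$$\lambda_i\ge\delta p_id_i-p_i(T_i-f_i)_+.$$
If $(T_i-f_i)_+>d_i$, the right side is negative. Otherwise, switching to the paid tier gains at least $\mu_i\big(d_i-(T_i-f_i)_+\big)-(1-\delta)p_id_i$, which is at least the right side.

By the definition of $D_i$, and because $p_i\le1$,
$$p_i\,\mathbb E\big[\mathbf 1[\mu_i\ge p_i](T_i-f_i)_+\big]\le\rho_i\,\mathbb E(T_i-f_i)_++h\,\mathbb E\,D_i.$$
Summing over $i$, and using (2), the barrier inequality and Part 1, gives
$$\delta\sum_ip_id_i\Pr(E_i)\le S+\mathbb E\,c(y)\le5S/\delta^2.$$
The rival's expected revenue is at least $(1-\delta)V-\sum_ip_id_i\Pr(E_i)$. This proves Part 2.

*Part 3.* By Markov's inequality and Part 1, $\Pr(c(y)>b)\le4S/(\delta^2b)$. When $c(y)\le b$, every buyer who uses the ethical predictions has $\lambda_i\ge e$, because the free tier is available. Finally, $\sum_i\mathbb E\lambda_i\le S$ by (2). ∎

### A.6 Proof of Theorem 5.1

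Write $\tilde c=(1-\delta)c$. Let $x$ maximize $R-\tilde c$ over all datasets, with value $\tilde\Pi$. Let $n^*\gamma$ maximize it over $\mathcal K$, with value $\tilde\Pi^f\ge0$. Since $R$ is bounded and continuous, both maxima exist.

The optimality of $x$ and monotonicity give, for every dataset $y$,
$$\sum_i\rho_i\big(\mathcal G_i(y)-\mathcal G_i(x)\big)_+\le R(x+y)-R(x)\le\tilde c(y).\tag{3}$$

For $m\ge0$, put $f_i(m)=\min\{\mathcal G_i(x),\mathcal G_i(m\gamma)\}$. The sum $\sum_i\rho_if_i(m)$ is continuous in $m$ and vanishes at $m=0$. By (3), at $m=n^*$ it is at least $R(n^*\gamma)-\tilde c(n^*\gamma)=\tilde\Pi^f$. Choose $m$ so that the sum equals $\tilde\Pi^f$, and set $f=f(m)$.

We check that $(x,f)$ is a $\delta$-barrier.

- If $n\ge m$, then $\mathcal G_i(n\gamma)\ge f_i$ for every $i$. Hence
$$\sum_i\rho_i(\mathcal G_i(n\gamma)-f_i)_+=R(n\gamma)-\tilde\Pi^f\le\tilde c(n\gamma).$$
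- If $n\le m$, then $(\mathcal G_i(n\gamma)-f_i)_+=(\mathcal G_i(n\gamma)-\mathcal G_i(x))_+$ for every $i$, and (3) applies.

It remains to estimate the profit. Both $\tilde\Pi$ and $\tilde\Pi^f$ are at least $\Pi^f$. So $\tilde c(x)$ and $\tilde c(n^*\gamma)$ are at most $L$, and $c(x)$ and $c(n^*\gamma)$ are at most $2L$. It follows that $\tilde\Pi^f\le\Pi^f+2\delta L$. Also $\tilde\Pi\ge\Pi$ and $V=R(x)-\tilde\Pi^f\le L$. Therefore
$$(1-\delta)V-c(x)=\tilde\Pi-\delta c(x)-\tilde\Pi^f-\delta V\ge\Delta-5\delta L.$$
Apply Proposition 4.5 with $k=1$ and $h\le1$. ∎

### A.7 Proof of Theorem 5.2

*Step 1: a strict inequality on $\mathcal K$.* Let $\xi$ minimize $\Lambda$. For $j\in A$ put $e_j=(w_j^T\xi)^{-\beta}$, and let $H=\sum_{j\in A}r_je_j>0$. For $z\ge0$ put $u_j=w_j^Tz/w_j^T\xi$. The first-order conditions at $\xi$, along its own ray and in direction $z$, give
$$c(\xi)=\beta H,\qquad c(z)\ge\beta\sum_{j\in A}r_je_ju_j.$$

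Define
$$\Psi_\epsilon(z)=\sum_{j\in A}r_je_j\big(1+\beta+\epsilon-u_j^{-\beta}\big)_+.$$
For $u>0$, strict convexity gives $(1+\beta-u^{-\beta})_+\le\beta u$, with equality only at $u=1$. Every $z\in\mathcal K\setminus\{0\}$ is strictly positive, so it satisfies $\Psi_0(z)\le c(z)$. Equality would force $u_j=1$ for all $j\in A$ and $c(z)=\beta H$. Then $\Lambda(z)=\Lambda(\xi)$, which is impossible for a binding standard. Hence $\Psi_0<c$ on $\mathcal K\setminus\{0\}$.

Uniformly over $\epsilon\le1$, the function $\Psi_\epsilon$ vanishes near the origin and is at most $(2+\beta)H$. So $\Psi_\epsilon\le c/2$ on $\mathcal K$ outside a fixed compact subset of $\mathcal K\setminus\{0\}$. On that subset $\Psi_0/c$ is bounded away from one, and $\Psi_\epsilon\le\Psi_0+\epsilon H$. We can therefore fix $\epsilon,\delta>0$ such that
$$\epsilon\,c(\mathbf 1)\le H/2,\qquad\Psi_\epsilon\le(1-2\delta)c\ \text{ on }\mathcal K.$$

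*Step 2: the barrier.* Let $x=\ell(\xi+\epsilon^2\mathbf 1)$. Give the buyers of task $j$ the free accuracy
$$f_j=\begin{cases}Z_j-(1+\beta+\epsilon)e_j\ell^{-\beta}&\text{if }j\in A,\\ \mathcal G_j(x)&\text{if }j\notin A.\end{cases}$$
For large $N$ we have $0<f_j\le\mathcal G_j(x)$. Also $h=O(\ell^{-\beta})=O(\ell/N)$.

Let $y=\ell z\in\mathcal K$. The tasks in $A$ contribute at most $(1+o(1))\ell\,\Psi_\epsilon(z)$ to the left side of the barrier inequality. A task outside $A$ contributes only if $w_j^Ty>w_j^Tx$, which forces $c(y)=\Omega(\ell)$. Its contribution is then at most $N_jh=o(\ell)$. Both estimates are uniform in $y$. So $(x,f)$ is a $\delta$-barrier for large $N$.

*Step 3: profit.* We have $V\ge(1-o(1))(\beta+\epsilon)H\ell$ and $c(x)=(\beta H+\epsilon^2c(\mathbf 1))\ell$. Hence $V-c(x)\ge(\epsilon H/2-o(1))\ell$. Also $V\le Nh=O(\ell)$.

Decreasing $\delta$ preserves the barrier. We may thus assume that $(1-\delta)V-c(x)\ge c_1\ell$ for large $N$, where $c_1=\epsilon H/4$. In Proposition 4.5 we have $S=O(\varepsilon_N\ell)$, so Part 2 gives the profit bound.

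*Step 4: share.* Choose a constant $b_0>0$ so small that $c(y)\le b_0\ell$ implies $(w_j^Ty)^{-\beta}\ge h+\ell^{-\beta}$ for every $j$. For large $N$, such datasets satisfy $\mathcal G_j(y)\le f_j-\ell^{-\beta}$.

Let $\mu_{\min}$ be the smallest possible value. Apply Part 3 with $b=b_0\ell$ and $e=\mu_{\min}\ell/N$. The share is $O(S/\ell)=O(\varepsilon_N)$.

Finally, if $C\varepsilon_N\le c_1$, the offer is safe and $\sigma_N\le C\varepsilon_N$. Otherwise $\sigma_N\le1\le C\varepsilon_N/c_1$. ∎

### A.8 Proof of Theorem 5.3

Here $\rho_i=\mu_i$. Let $x$ be the rival's dataset, and let $U_i$ be buyer $i$'s best commercial payoff from the rival's menu. We bound the three parties' expected payoffs from below.

- The rival earns at least $\Delta-o(\ell)$. This follows from Theorem 5.1 with $\delta\to0$ slowly, since $L=O(\ell)$ and $S_0=o(\ell)$.
- The marketplace earns at least $\Pi^f-\sum_iU_i-o(\ell)$. It could produce a dataset $y^f$ attaining $\Pi^f$ and post the prices $(\mu_i\mathcal G_i(y^f)-U_i)_+$. If that would lose money, it could do nothing.
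- The buyers' commercial payoffs total at least $\sum_iU_i-o(\ell)$, by Lemma 4.2.

These payoffs add up to $\mathbb E\,W$, where $W=\sum_i\mu_i\hat a_i-c(x)-c(y)$ and $\hat a_i$ is the accuracy that buyer $i$ uses. Since $\hat a_i\le\mathcal G_i(x+y)$, we always have $W\le\Pi$. The three bounds add up to $\Pi-o(\ell)$, so each is tight up to $o(\ell)$. By Fact 3.6, the rival earns $(1+o(1))\Delta$.

By Markov's inequality and Fact 3.6, there is an event of probability $1-o(1)$ on which
$$\bar R-W\le(\min\Lambda+o(1))\ell.$$
Take any sequence of outcomes in these events. The pairs $(x,y)/\ell$ are bounded, and any limit point $(z,z')$ has $z'\in\mathcal K$ and
$$\sum_{j\in A}r_j\max\{w_j^Tz,\,w_j^Tz'\}^{-\beta}+c(z)+c(z')\le\min\Lambda.$$

Suppose $z'\ne0$. Then $w_j^Tz'>0$ for every $j$. If $w_j^Tz>0$ for some $j\in A$, the left side exceeds $\Lambda(z+z')\ge\min\Lambda$. Otherwise it is at least $\Lambda(z')>\min\Lambda$. Both cases are contradictions, so $z'=0$.

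Thus $\|y\|=o(\ell)$ uniformly on these events. Each buyer who uses the ethical predictions then adds to $\bar R-W$ an amount whose ratio to $\ell/N$ tends to infinity. As $\bar R-W=O(\ell)$, there are only $o(N)$ such buyers. ∎

### A.9 Proof of Theorem 6.1

*Step 1: every safe offer has $c(x)\le4L/q$.* Suppose instead that $c(x)>4L/q$. Consider the response in which the marketplace does nothing and each value of each buyer selects a fixed best option. Let $P_i$ be the largest price paid by any value of buyer $i$. Safety gives $P:=\sum_iP_i\ge c(x)>4L/q$.

Let $y^f$ attain $\Pi^f$, and let $\bar\mu_i$ be buyer $i$'s largest value. Put $e_i=\bar\mu_i(Z_i-\mathcal G_i(y^f))$. Since $\rho_i\ge q\bar\mu_i$, we have $\sum_ie_i\le L/q$. Also $c(y^f)\le L$.

Now let the marketplace produce $y^f$ and offer accuracy $\mathcal G_i(y^f)$ at the price
$$t_i=\frac{2L}{qP}\,P_i\le\frac{P_i}2.$$
The index $Y$ is constant, so buyers act on commercial grounds. Let each accept exactly when this is strictly better than the rival's menu.

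If $P_i>2e_i$, the value that previously paid $P_i$ accepts, and this value has probability at least $q$. The expected revenue is therefore at least
$$q\cdot\frac{2L}{qP}\Big(P-\frac{2L}q\Big)\ge L,$$
so the response is solvent.

A buyer who stays with the rival pays it at most $t_i+e_i$, since otherwise it would accept. The rival's revenue is thus at most $3L/q<c(x)$. This contradicts safety.

*Step 2: a dominating dataset.* Fix a safe offer. By Step 1, some multiple $\hat y$ of $\gamma$ satisfies
$$\hat y\ge x,\qquad\|\hat y\|\ge n_0,\qquad c(\hat y)\le C(L+1),$$
for a constant $C$. If the marketplace produces $\hat y$ and gives full accuracy to everyone for free, then using its predictions is a best choice for every buyer. A grant of $C(L+1)$ therefore gives $\sigma_N=1$.

*Step 3: crowdfunding.* Let $y_0=n_0\gamma/\|\gamma\|$, and fix $\pi\in(0,1]$, to be chosen below. The marketplace runs a campaign. On failure it produces nothing. On success it produces $\hat y$ with probability $\pi$ and $y_0$ otherwise. It gives full accuracy for free to all buyers, whether or not they pledge.

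Let $\Gamma_i(\tau)$ be type $\tau$'s expected gain from success over failure, before any fee. It is nonnegative. By Assumption 6.1,
$$\pi_i:=\Pr(\Gamma_i(\tau_i)\ge\theta_0)\ge q.$$
Buyer $i$ may pledge, and its pledge is *counted* with probability $q/\pi_i$, independently. The campaign succeeds if at least $m$ pledges are counted. On success, each counted buyer pays
$$t=\theta_0\,\frac{\Pr(X=m-1)}{\Pr(X\ge m-1)},\qquad X\sim\mathrm{Bin}(N-1,q).$$

Suppose each buyer pledges exactly when $\Gamma_i\ge\theta_0$. Then the buyers are counted independently, each with probability $q$. The expected gain from being counted is
$$\Gamma_i\Pr(X=m-1)-t\Pr(X\ge m-1)=(\Gamma_i-\theta_0)\Pr(X=m-1).$$
Abstaining is no better than declining to pledge. So these strategies form an equilibrium.

Assumptions 3.3 and 6.1 together force $q\le1/2$. Fix $K>0$ and let $m=\lceil qN-K\sqrt{q(1-q)N}\rceil$. By the de Moivre–Laplace theorem, the success probability tends to $\Phi(K)$, where $\Phi$ is the standard normal distribution function. By the local form of that theorem, the revenue on success is at least
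$$m\theta_0\Pr(X=m-1)\ge c_K\sqrt N$$
for some $c_K>0$ and all large $N$.

Choose
$$\pi=\min\Big\{1,\ \frac{c_K\sqrt N}{2C(L+1)}\Big\}.$$
The expected cost on success is at most $c_K\sqrt N/2+c(y_0)$, so the response is solvent for large $N$. Its share is at least $(\Phi(K)-o(1))\pi$, uniformly over safe offers.

Taking $K=1$ gives the general lower bound. If $L=o(\sqrt N)$, then for each fixed $K$ we eventually have $\pi=1$. Hence $\liminf\sigma_N\ge\Phi(K)$ for every $K$, and $\sigma_N\to1$. ∎
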